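\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cb}{\mathcal B}
\newcommand{\ck}{\mathcal K}
\newcommand{\cp}{\mathcal P}
\newcommand{\cq}{\mathcal Q}
\newcommand{\cv}{\mathcal V}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\bx}{\bar x}
\newcommand{\bga}{\bar\gamma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

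\begin{document}

\title[Maximum principle through an exact identity]
{The Pontryagin Maximum Principle in Rough Environments through an Exact Reward Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Pontryagin maximum principle for rough differential equations with a relaxed control in the drift. The driver is a weakly geometric rough path with H\"older exponent above $1/3$, the drift and rewards are $C^1_b$ in space, the noise coefficient is Lipschitz in time and $C^3_b$ in space, and the control is optimal against spike variations. An averaged adjoint equation turns the difference of two rewards into an exact integral of Hamiltonians, so the state never has to be expanded in the width of the spike. An example shows that optimality within a H\"older ball of controls is not enough for the principle to hold.
\end{abstract}

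\maketitle

\section{Introduction}

This note concerns a control problem which Ashkarian, Chakraborty, Honnappa and Tindel~\cite{ACHT} use as a model for reinforcement learning under non-Markovian noise. The noise is a rough path $\zeta$. A control $\ga$ is a path in a set $\ck\subset\cp(U)$ of probability measures on an action space $U$, and it steers the state through the equation
\begin{equation}\label{eq:state}
x^\ga_t=x_0+\int_0^t\!\int_U b(r,x^\ga_r,a)\,\ga_r(da)\,dr+\int_0^t\si(r,x^\ga_r)\,d\zeta_r .
\end{equation}
One seeks to maximize the reward
\begin{equation}\label{eq:J}
J(\ga)=\int_0^T F(t,x^\ga_t,\ga_t)\,dt+G(x^\ga_T).
\end{equation}
The main result of~\cite{ACHT}, Theorem~3.1 there, is a Pontryagin principle. It says that along an optimal pair $(\bx,\bga)$ with adjoint state $p$, the measure $\bga_t$ maximizes $H(t,\bx_t,\cdot\,,p_t)$, where
\begin{equation}\label{eq:H}
H(t,x,\mu,p)=p\int_U b(t,x,a)\,\mu(da)+F(t,x,\mu).
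\end{equation}

The usual way to such a result is to modify $\bga$ on an interval of length $\beta$, and to prove that the new state equals $\bx+Y^\beta+o(\beta)$, where $Y^\beta$ solves a linearized equation. Most of the work goes into this expansion. Diehl, Friz and Gassiat~\cite{DFG}, who treat non-relaxed controls, transfer it from the classical theory by a flow transformation, and assume more than $2+1/\al$ derivatives of $\si$ for an $\al$-H\"older driver. In~\cite{ACHT} it comes from differentiating both the state and $Y^\beta$ with respect to $\beta$, and comparing the derivatives by means of Jacobian and stability estimates. Friz, Horst, Theodorakopoulos and Zhang~\cite{FHTZ} work with the much wider class of rough stochastic equations. They derive their expansion from variation norm estimates, since H\"older norms lose powers of $\beta$. Related principles are due to Horst and Zhang~\cite{HZ} for affine rough coefficients and to Lew~\cite{Lew} for Gaussian drivers.

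Our proof dispenses with the expansion. To each control $\ga$ we attach a path $p^\ga$, which solves the adjoint equation with coefficients averaged over the segment from $\bx$ to $x^\ga$. One integration by parts gives
\begin{equation}\label{eq:exact}
J(\ga)-J(\bga)=\int_0^T\big[H(t,\bx_t,\ga_t,p^\ga_t)-H(t,\bx_t,\bga_t,p^\ga_t)\big]\,dt ,
\end{equation}
with no remainder. For a spike variation the integrand vanishes off the spike, so the factor $\beta$ is already present. It only remains to see that $p^\ga$ tends to $p$. No rate is needed, and the convergence follows from the Arzel\`a--Ascoli theorem and uniqueness. We thus use no flow, no Jacobian and no quantitative dependence on the control, not even the bound $x^\ga-\bx=O(\beta)$. The sewing lemma is the only result of rough analysis that we quote.

The device behind~\eqref{eq:exact} is known outside the rough setting. Proofs of the maximum principle by increment formulas go back to Rozonoer~\cite{Roz}; see~\cite{PS} for recent exact formulas. Bonnans and Casas~\cite{BC} express the variation of a cost through a Hamiltonian and an intermediate adjoint state in order to prove Pontryagin's principle for semilinear elliptic equations, and this is the closest precedent for our method. In shape optimization the same idea is the averaged adjoint method of Sturm~\cite{Stu} and Delfour and Sturm~\cite{DS}, whose terminology we adopt. Our contribution is to observe that it reduces the rough principle to the basic well-posedness of the state and adjoint equations.

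\begin{remark}\label{rmk:scope}
The statement in~\cite{ACHT} needs a correction. It takes $\bga$ to be optimal in a ball of H\"older continuous $\ck$-valued controls, and it maximizes $H$ over all of $\cp(U)$. Read literally this is false, as Example~\ref{ex:counter} shows. The proof in~\cite[Section~3.4]{ACHT} uses instead that spike variations with values in $\ck$ do not improve $\bga$. We prove the principle under exactly that optimality assumption, with the maximum over $\ck$. The set $\ck$ is arbitrary, and $\ck=\cp(U)$ gives the formula displayed in~\cite{ACHT}.
\end{remark}

Section~\ref{sec:setting} sets up the equations and proves their well-posedness. Section~\ref{sec:pmp} contains the maximum principle and its proof. Section~\ref{sec:holder}, which that proof does not use, examines the H\"older constraint.

\section{The rough setting}\label{sec:setting}

The material of this section is standard, and the arguments are those of Gubinelli~\cite{Gub} and of~\cite[Chapters~4, 7 and~8]{FH}. We include them because our drift is only measurable in time and our coefficient $\si$ depends on time.

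\begin{notation}
We write $\delta z_{st}=z_t-z_s$, and we sum over repeated indices $i,j\in\{1,\dots,d\}$. The letter $D$ denotes the derivative in the state variable. States are column vectors in $\R^m$, whereas adjoint states, $DF$ and $DG$ are row vectors. Constants $c$ depend only on $T$, the dimensions, the rough path and the bounds on the coefficients. They never depend on a control or on a subinterval of $[0,T]$.
\end{notation}

\subsection{Increments and controlled processes}

Our assumption on the noise is the same as in~\cite{ACHT}.

\begin{hypothesis}\label{hyp:zeta}
The path $\zeta:[0,T]\to\R^d$ comes with a second level $\zeta^2$. For some $\al>1/3$ and all $s\le u\le t$ we have $|\delta\zeta_{st}|\le c|t-s|^\al$, $|\zeta^2_{st}|\le c|t-s|^{2\al}$ and
\begin{equation}\label{eq:chen}
\zeta^{2;ij}_{st}-\zeta^{2;ij}_{su}-\zeta^{2;ij}_{ut}=\delta\zeta^i_{su}\,\delta\zeta^j_{ut},
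\qquad
\zeta^{2;ij}_{st}+\zeta^{2;ji}_{st}=\delta\zeta^i_{st}\,\delta\zeta^j_{st}.
\end{equation}
\end{hypothesis}

Decreasing $\al$ if necessary, we take $\al\le1/2$, and we set $\nu=\al-1/3>0$.

\begin{definition}
Let $I\subset[0,T]$ be a closed interval. For a path $z$ on $I$ together with paths $\partial z=(\partial_1z,\dots,\partial_dz)$, called its Gubinelli derivative, put $\rho^z_{st}=\delta z_{st}-\partial_iz_s\,\delta\zeta^i_{st}$. The Banach space $\cq(I)$ of controlled processes consists of the pairs $(z,\partial z)$ for which
\[
\|z\|_I=\sup_I|z|+\sup_I|\partial z|
+\sup_{s<t}\frac{|\delta(\partial z)_{st}|}{|t-s|^{1/3}}
+\sup_{s<t}\frac{|\rho^z_{st}|}{|t-s|^{2/3}}<\infty .
\]
We omit $I$ when $I=[0,T]$. An equality in $\cq(I)$ includes equality of the derivatives.
\end{definition}

Constants have derivative $0$, and products are given the Leibniz derivative. If $I$ and $I'$ are adjacent intervals, then
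\begin{equation}\label{eq:basic}
|\delta z_{st}|\le c\|z\|_I|t-s|^\al,\qquad
\|yz\|_I\le c\|y\|_I\|z\|_I,\qquad
\|z\|_{I\cup I'}\le c(\|z\|_I+\|z\|_{I'}).
\end{equation}
The first bound is immediate. The second follows from $\rho^{yz}_{st}=\rho^y_{st}z_s+y_s\rho^z_{st}+\delta y_{st}\,\delta z_{st}$, and the third from $\rho^z_{st}=\rho^z_{su}+\rho^z_{ut}+\delta(\partial_iz)_{su}\,\delta\zeta^i_{ut}$.

Integration rests on the sewing lemma, for which see~\cite{Gub} or~\cite[Lemma~4.2]{FH}.

\begin{lemma}\label{lem:sewing}
Let $\Xi_{st}$ be continuous in $s\le t$ in $I$, with $|\Xi_{st}-\Xi_{su}-\Xi_{ut}|\le N|t-s|^{1+\nu}$ whenever $s\le u\le t$. Then there is a path $w$, unique up to an additive constant, such that $|\delta w_{st}-\Xi_{st}|\le cN|t-s|^{1+\nu}$.
\end{lemma}

For $z=(z^1,\dots,z^d)$ in $\cq(I)$, take $\Xi_{st}=z^j_s\,\delta\zeta^j_{st}+\partial_iz^j_s\,\zeta^{2;ij}_{st}$. By~\eqref{eq:chen},
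\[
\Xi_{st}-\Xi_{su}-\Xi_{ut}=-\rho^{z^j}_{su}\,\delta\zeta^j_{ut}-\delta(\partial_iz^j)_{su}\,\zeta^{2;ij}_{ut}.
\]
Lemma~\ref{lem:sewing} therefore applies with $N=c\|z\|_I$. It defines the rough integral, which satisfies
\begin{equation}\label{eq:integral}
\Big|\int_s^tz^j_r\,d\zeta^j_r-z^j_s\,\delta\zeta^j_{st}-\partial_iz^j_s\,\zeta^{2;ij}_{st}\Big|
\le c\|z\|_I|t-s|^{1+\nu}.
\end{equation}
Now let $e$ be either endpoint of $I$, and let $\eta$ be bounded and measurable. We give the path $w_t=\int_e^t\eta_r\,dr+\int_e^tz^j_r\,d\zeta^j_r$ the derivative $\partial w=z$. Estimate~\eqref{eq:integral} shows that $|\rho^w_{st}|\le c(\|z\|_I+\sup_I|\eta|)|t-s|^{2\al}$. Together with the first bound in~\eqref{eq:basic}, this yields
\begin{equation}\label{eq:small}
\|w\|_I\le|z_e|+c\,|I|^\nu\big(\|z\|_I+\sup_I|\eta|\big).
\end{equation}

\subsection{State and adjoint equations with relaxed controls}

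Let $U$ be a subset of a Euclidean space and let $\ck\subset\cp(U)$ be nonempty. We equip $\ck$ with the weak topology. If its elements have second moments, the Wasserstein distance $W_2$ may be used instead. A \emph{control} is a measurable map $\ga:[0,T]\to\ck$.

\begin{hypothesis}\label{hyp:coeff}
The functions $b:[0,T]\times\R^m\times U\to\R^m$, $F:[0,T]\times\R^m\times\ck\to\R$ and $G:\R^m\to\R$ are bounded and continuous, and so are $Db$, $DF$ and $DG$. The columns $\si^j:[0,T]\times\R^m\to\R^m$ of $\si$ are $C^3$ in $x$, and Lipschitz in $t$ uniformly in $x$. The functions $D^k\si$ are bounded for $0\le k\le3$.
\end{hypothesis}

These conditions hold under the assumptions of~\cite[Theorem~3.1]{ACHT}. We abbreviate $b(t,x,\mu)=\int_Ub(t,x,a)\,\mu(da)$. This function and its derivative in $x$ are again bounded and continuous.

Compositions are given the derivative $\partial_i[f(\cdot,z)]=Df(\cdot,z)\,\partial_iz$. The next lemma is the mean value formula in $\cq(I)$.

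\begin{lemma}\label{lem:mean}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coeff}. Let $y,z\in\cq(I)$ satisfy $\|y-v\|_I\le M$ and $\|z-v\|_I\le M$ for some $v\in\R^m$. Put $z^\theta=y+\theta(z-y)$ and $B^j(y,z)=\int_0^1D\si^j(\cdot,z^\theta)\,d\theta$. Then
\begin{gather}
\|\si(\cdot,z)\|_I+\|B(y,z)\|_I\le c(1+M)^2,\label{eq:comp}\\
\si^j(\cdot,z)-\si^j(\cdot,y)=B^j(y,z)\,(z-y)\quad\text{in }\cq(I).\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
Let $s<t$ and $\ell=|t-s|^{1/3}$. The function $\varphi=\si(t,\cdot)-\si(s,\cdot)$ satisfies $|\varphi|\le c\ell^3$ and $|D^3\varphi|\le c$. Its second order Taylor polynomial at any point is thus bounded by $c\ell^3$ on the ball of radius $\ell$ around that point. Hence $|D\varphi|\le c\ell^2$ and $|D^2\varphi|\le c\ell$. For both $f=\si$ and $f=D\si$ it follows that
\begin{align*}
|f(t,z_t)-f(s,z_s)-Df(s,z_s)\,\delta z_{st}|&\le c(\ell^2+|\delta z_{st}|^2),\\
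|Df(t,z_t)-Df(s,z_s)|&\le c(\ell+|\delta z_{st}|).
\end{align*}
Since $|\delta z_{st}|\le cM\ell$, we obtain $\|f(\cdot,z)\|_I\le c(1+M)^2$. The same bound holds for each $z^\theta$, which proves~\eqref{eq:comp}. To get~\eqref{eq:mean}, integrate over $\theta\in[0,1]$ the identities
\[
\frac{d}{d\theta}\,\si^j(\cdot,z^\theta)=D\si^j(\cdot,z^\theta)(z-y),\qquad
\frac{d}{d\theta}\,\partial_i\big[\si^j(\cdot,z^\theta)\big]=\partial_i\big[D\si^j(\cdot,z^\theta)(z-y)\big].
\]
The second one holds because $D^2\si^j$ is symmetric.
\end{proof}

We can now solve the two equations that we need.

\begin{proposition}\label{prop:wp}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coeff}.

\smallskip\noindent\textnormal{(i)} For each control $\ga$, equation~\eqref{eq:state} has a unique solution $x^\ga\in\cq$, and $\sup_\ga\|x^\ga\|<\infty$.

\smallskip\noindent\textnormal{(ii)} Let $A$ and $g$ be measurable paths of matrices and of row vectors, let $B^1,\dots,B^d\in\cq$ be matrix valued, and let $\xi$ be a row vector. If $\sup|A|+\sup|g|+\|B\|+|\xi|\le N$, then
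\begin{equation}\label{eq:linear}
p_t=\xi+\int_t^T(p_rA_r+g_r)\,dr+\int_t^Tp_rB^j_r\,d\zeta^j_r
\end{equation}
has a unique solution in $\cq$. Its norm has a bound which depends on $(A,g,B,\xi)$ only through~$N$.
\end{proposition}

\begin{proof}
We first work on an interval $I$ of length at most $\tau$, with a prescribed value $v$ at an endpoint $e$. This is the left endpoint in (i) and the right one in (ii). Let $\Gamma$ be the Picard map of the equation on $I$.

\smallskip\noindent\textit{Step 1: The state equation.}
Consider the closed set $\cb_M=\{z\in\cq(I):z_e=v,\ \|z-v\|_I\le M\}$. For $y,z\in\cb_M$, estimates~\eqref{eq:basic} and~\eqref{eq:small} and Lemma~\ref{lem:mean} give
\[
\|\Gamma z-v\|_I\le\sup|\si|+c\tau^\nu(1+M)^2,\qquad
\|\Gamma z-\Gamma y\|_I\le c\tau^\nu(1+M)^2\|z-y\|_I .
\]
Take $M=1+\sup|\si|$. Then $\Gamma$ is a contraction of $\cb_M$ for some $\tau>0$ independent of $e$, $v$ and $\ga$. Joining finitely many fixed points with the help of~\eqref{eq:basic} gives a solution and the uniform bound. For two solutions on $[0,T]$, take $M$ to be twice the larger of their norms and decrease $\tau$. The second estimate then shows that they agree on successive intervals.

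\smallskip\noindent\textit{Step 2: The linear equation.}
On the closed affine space $\{z\in\cq(I):z_e=v\}$, estimates~\eqref{eq:basic} and~\eqref{eq:small} give
\[
\|\Gamma z-\Gamma y\|_I\le cN\tau^\nu\|z-y\|_I,\qquad \|\Gamma v-v\|_I\le cN(1+|v|).
\]
When $cN\tau^\nu\le1/2$ there is a unique fixed point, and it lies within $2cN(1+|v|)$ of $v$. We join these fixed points, going backward from $T$.
\end{proof}

Solutions in the spaces $\cq^\kappa_\zeta$, $\kappa>1/3$, used in~\cite{ACHT} belong to $\cq$. By uniqueness they coincide with ours.

\section{The maximum principle for relaxed controls}\label{sec:pmp}

Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coeff} are in force throughout this section. We fix a control $\bga$ and write $\bx=x^{\bga}$.

\subsection{Statement and strategy}

For $t\in[0,T)$, $\mu\in\ck$ and $0<\beta\le T-t$, the \emph{spike variation} $\ga^{t,\mu,\beta}$ is the control equal to $\mu$ on $[t,t+\beta]$ and to $\bga$ elsewhere.

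\begin{theorem}\label{thm:pmp}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coeff}. Suppose that $\bga$ maximizes $J$ over all controls, or merely that for every $t\in[0,T)$ and $\mu\in\ck$,
\begin{equation}\label{eq:opt}
J(\ga^{t,\mu,\beta})\le J(\bga)\quad\text{for all sufficiently small }\beta>0 .
\end{equation}
Let $p\in\cq$ be the unique solution of the adjoint equation
\begin{equation}\label{eq:adjoint}
p_t=DG(\bx_T)+\int_t^T\big[p_r\,Db(r,\bx_r,\bga_r)+DF(r,\bx_r,\bga_r)\big]dr
+\int_t^Tp_r\,D\si^j(r,\bx_r)\,d\zeta^j_r .
\end{equation}
Then for almost every $t\in[0,T]$,
\begin{equation}\label{eq:pmp}
H(t,\bx_t,\bga_t,p_t)=\sup_{\mu\in\ck}H(t,\bx_t,\mu,p_t).
\end{equation}
If $\bga$ is continuous, then~\eqref{eq:pmp} holds for every $t\in[0,T]$.
\end{theorem}

\begin{remark}
If $p$ is written as a column, both $Db$ and $D\si^j$ appear transposed in~\eqref{eq:adjoint}. The index convention of~\cite[Remark~3.3]{ACHT} leaves out the second transposition, but the cancellation of rough terms invoked in that paper requires it.
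\end{remark}

We shall establish identity~\eqref{eq:exact}, then show that $p^\ga$ is continuous at $\bga$, and finally insert a spike variation. Optimality is used only in the last step.

\subsection{An exact identity for the reward}

We begin with the path $p^\ga$ announced in the introduction.

\begin{definition}\label{def:averaged}
Given a control $\ga$, set $\Delta=x^\ga-\bx$ and
\begin{align*}
A_t&=\int_0^1Db(t,\bx_t+\theta\Delta_t,\ga_t)\,d\theta, &
B^j_t&=\int_0^1D\si^j(t,\bx_t+\theta\Delta_t)\,d\theta,\\
g_t&=\int_0^1DF(t,\bx_t+\theta\Delta_t,\ga_t)\,d\theta, &
\xi&=\int_0^1DG(\bx_T+\theta\Delta_T)\,d\theta .
\end{align*}
The averaged adjoint $p^\ga$ is the solution of~\eqref{eq:linear} with these coefficients.
\end{definition}

Here $B=B(\bx,x^\ga)$. Lemma~\ref{lem:mean} and Proposition~\ref{prop:wp} therefore show that $p^\ga$ is well defined and that
\begin{equation}\label{eq:bounded}
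\sup_\ga\big(\|x^\ga\|+\|p^\ga\|\big)<\infty .
\end{equation}
For $\ga=\bga$ we recover equation~\eqref{eq:adjoint}, so $p^{\bga}=p$.

\begin{proposition}\label{prop:exact}
Identity~\eqref{eq:exact} holds for every control $\ga$.
\end{proposition}

\begin{proof}
Write $q=p^\ga$ and $f_t=b(t,\bx_t,\ga_t)-b(t,\bx_t,\bga_t)$.

\smallskip\noindent\textit{Step 1: Subtraction.}
We subtract the two state equations, and likewise the two rewards. The mean value formula, in the form~\eqref{eq:mean} for the rough term, gives
\begin{gather}
\Delta_t=\int_0^t(A_r\Delta_r+f_r)\,dr+\int_0^tB^j_r\Delta_r\,d\zeta^j_r,\label{eq:Delta}\\
J(\ga)-J(\bga)=q_T\Delta_T+\int_0^T\big[g_t\Delta_t+F(t,\bx_t,\ga_t)-F(t,\bx_t,\bga_t)\big]dt.\label{eq:DJ}
\end{gather}
By~\eqref{eq:DJ} and the definition~\eqref{eq:H} of $H$, it suffices to prove that
\begin{equation}\label{eq:duality}
q_T\Delta_T=\int_0^T(q_tf_t-g_t\Delta_t)\,dt .
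\end{equation}

\smallskip\noindent\textit{Step 2: Integration by parts.}
Relation~\eqref{eq:duality} is an instance of the rough product rule, which we check directly. Let $\approx$ denote equality up to $O(|t-s|^{1+\nu})$, uniformly in $s<t$. Paths without a time index are evaluated at $s$. Since $\partial_i\Delta=B^i\Delta$ and $\partial_iq=-qB^i$, applying~\eqref{eq:integral} to~\eqref{eq:Delta} and~\eqref{eq:linear} gives
\begin{align*}
\delta\Delta_{st}&\approx\int_s^t(A_r\Delta_r+f_r)\,dr+B^j\Delta\,\delta\zeta^j_{st}
+(B^jB^i+\partial_iB^j)\Delta\,\zeta^{2;ij}_{st},\\
\delta q_{st}&\approx-\int_s^t(q_rA_r+g_r)\,dr-qB^j\,\delta\zeta^j_{st}
+q(B^iB^j-\partial_iB^j)\,\zeta^{2;ij}_{st}.
\end{align*}
Insert these into $\delta(q\Delta)_{st}=q\,\delta\Delta_{st}+\delta q_{st}\,\Delta+\delta q_{st}\,\delta\Delta_{st}$. The terms linear in $\delta\zeta$ cancel, and so do those containing $\partial_iB^j$. As $q$ and $\Delta$ are $\al$-H\"older and $3\al\ge1+\nu$, we are left with
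\[
\delta(q\Delta)_{st}\approx\int_s^t(q_rf_r-g_r\Delta_r)\,dr
+qB^iB^j\Delta\,\big(\zeta^{2;ij}_{st}+\zeta^{2;ji}_{st}-\delta\zeta^i_{st}\,\delta\zeta^j_{st}\big).
\]
The last bracket is zero by~\eqref{eq:chen}. The path $q_t\Delta_t-\int_0^t(q_rf_r-g_r\Delta_r)\,dr$ thus has increments $O(|t-s|^{1+\nu})$, and so it is constant. It vanishes at $t=0$, which proves~\eqref{eq:duality}.
\end{proof}

\subsection{Continuity of the averaged adjoint}

The following qualitative statement is all that we need about perturbations of the control.

\begin{lemma}\label{lem:continuity}
Let $\ga^n$ be controls such that $\ga^n_t\to\bga_t$ for almost every $t$. Then $p^{\ga^n}\to p$ uniformly on $[0,T]$.
\end{lemma}

\begin{proof}
Write $z^n\rightharpoonup z$ if $(z^n)$ is bounded in $\cq$ and $(z^n,\partial z^n)\to(z,\partial z)$ uniformly. In that case $z\in\cq$, and the rough integrals of $z^n$ converge to those of $z$. Indeed, sum~\eqref{eq:integral} over a partition of mesh $h$. Each integral differs from the finite sum of the corresponding terms $\Xi_{st}$ by $O(h^\nu)$, uniformly in $n$, and for a fixed partition these sums converge.

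Put $x^n=x^{\ga^n}$ and $p^n=p^{\ga^n}$. By~\eqref{eq:bounded} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $x^n\rightharpoonup x^*$ and $p^n\rightharpoonup p^*$. The bounds~\eqref{eq:basic} and~\eqref{eq:comp}, with the formulas for the derivatives of products and compositions, give
\[
\si(\cdot,x^n)\rightharpoonup\si(\cdot,x^*),\qquad
p^nB(\bx,x^n)\rightharpoonup p^*B(\bx,x^*).
\]
So the rough integrals in the equations for $x^n$ and $p^n$ converge, together with their Gubinelli derivatives. The remaining terms converge by dominated convergence. Hence $x^*$ solves~\eqref{eq:state} with the control $\bga$, and $x^*=\bx$ by uniqueness. The limiting equation for $p^*$ is then~\eqref{eq:adjoint}, so $p^*=p$. Since the limit does not depend on the subsequence, the whole sequence converges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pmp}}

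It remains to evaluate~\eqref{eq:exact} on a spike variation.

\begin{proof}[Proof of Theorem~\ref{thm:pmp}]
The function $\bar H(r)=H(r,\bx_r,\bga_r,p_r)$ is bounded and measurable. By Lebesgue's differentiation theorem, almost every $t\in[0,T)$ satisfies $\beta^{-1}\int_t^{t+\beta}\bar H(r)\,dr\to\bar H(t)$ as $\beta\downarrow0$. Fix such a $t$, take any $\mu\in\ck$, and put $\ga^\beta=\ga^{t,\mu,\beta}$. Proposition~\ref{prop:exact} gives
\[
\frac{J(\ga^\beta)-J(\bga)}{\beta}
=\frac1\beta\int_t^{t+\beta}\big[H(r,\bx_r,\mu,p^{\ga^\beta}_r)-H(r,\bx_r,\bga_r,p^{\ga^\beta}_r)\big]dr .
\]
Replacing $p^{\ga^\beta}$ by $p$ changes the right hand side by at most $2\sup|b|\,\sup|p^{\ga^\beta}-p|$, which tends to $0$ by Lemma~\ref{lem:continuity}. Since $r\mapsto H(r,\bx_r,\mu,p_r)$ is continuous, we get
\[
\lim_{\beta\downarrow0}\frac{J(\ga^\beta)-J(\bga)}{\beta}=H(t,\bx_t,\mu,p_t)-\bar H(t).
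\]
The limit is nonpositive by~\eqref{eq:opt}. Thus $H(t,\bx_t,\mu,p_t)\le\bar H(t)$ for all $\mu\in\ck$, with equality for $\mu=\bga_t$. This is~\eqref{eq:pmp}. If $\bga$ is continuous, then for each $\mu$ both sides of the inequality are continuous in $t$, so it holds on all of $[0,T]$.
\end{proof}

\section{Controls under a H\"older constraint}\label{sec:holder}

We now return to Remark~\ref{rmk:scope}. For fixed $\varepsilon,L>0$, the control provided by~\cite[Theorem~2.28]{ACHT} maximizes $J$ over
\[
\cv^{\varepsilon,L}=\big\{\ga:[0,T]\to\ck\ ;\ W_2(\ga_s,\ga_t)\le L|t-s|^\varepsilon\text{ for all }s,t\big\}.
\]
Spike variations generally leave this set. The next example shows that optimality in $\cv^{\varepsilon,L}$ cannot replace~\eqref{eq:opt}, and that $\cp(U)$ cannot replace $\ck$ in~\eqref{eq:pmp}.

\begin{example}\label{ex:counter}
Take $T=1$, $U=[0,1]$, $\ck=\cp(U)$, $b=0$, $\si=0$, $G=0$ and
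\[
F(t,x,\mu)=\Big(t-\frac12\Big)\int_Ua\,\mu(da).
\]
These data meet the regularity assumptions of~\cite{ACHT}, and $J$ has a maximizer in $\cv^{\varepsilon,L}$ by the Arzel\`a--Ascoli theorem. Here $H=F$. Condition~\eqref{eq:pmp} forces $\bga_t$ to be the point mass at $0$ for almost every $t<1/2$, and the point mass at $1$ for almost every $t>1/2$. No continuous control has this property.

Now keep the same data, but let $\ck$ consist of the point mass at $0$ alone. The only control is optimal, yet it does not maximize $H$ over $\cp(U)$ at any $t>1/2$.
\end{example}

Under convexity assumptions, an integrated form of the principle does survive the constraint.

\begin{proposition}
Assume Hypotheses~\ref{hyp:zeta} and~\ref{hyp:coeff}. Suppose that $\ck$ is convex and that $F$ is concave in $\mu$. If $\bga$ maximizes $J$ over $\cv^{\varepsilon,L}$, then it also maximizes $\ga\mapsto\int_0^TH(t,\bx_t,\ga_t,p_t)\,dt$ over $\cv^{\varepsilon,L}$, where $\bx=x^{\bga}$ and $p$ solves~\eqref{eq:adjoint}.
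\end{proposition}

\begin{proof}
Let $\ga\in\cv^{\varepsilon,L}$ and $0<\lambda<1$. The control $\ga^\lambda=(1-\lambda)\bga+\lambda\ga$ lies in $\cv^{\varepsilon,L}$, because $W_2^2$ is jointly convex. Since $H$ is concave in $\mu$, Proposition~\ref{prop:exact} gives
\[
0\ge\frac{J(\ga^\lambda)-J(\bga)}{\lambda}
\ge\int_0^T\big[H(t,\bx_t,\ga_t,p^{\ga^\lambda}_t)-H(t,\bx_t,\bga_t,p^{\ga^\lambda}_t)\big]dt .
\]
Let $\lambda\downarrow0$ and apply Lemma~\ref{lem:continuity}.
\end{proof}

\end{document}
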